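# The Computational Price of Minimax Classification from Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax classifier minimizes the worst-case error over all distributions that have given low-order marginals. Efficient approximations are known under structural conditions on the marginals. This paper settles the general case and determines how much additional information an efficient learner needs. Unless NP = RP, no polynomial-time algorithm given exact pairwise marginals achieves error $1/2-\varepsilon$, even when the minimax error is zero. Marginals of order three do not help, while those of order four suffice in that case. For the minimax error defined by pairwise marginals with tolerance $\lambda$, we show that marginals of order $\Theta(\lambda^{-1/2})$ are necessary and sufficient for efficient learning. The lower bound extends to arbitrary efficiently computable features: with $n$ binary attributes, efficient learners need $n^{\Theta(\lambda^{-1/2})}$ expectations of constant accuracy, although $O(n^2)$ suffice with unlimited computation.

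## I. Introduction

Classification rules often have to be designed from aggregate statistics, such as co-occurrence counts for pairs of variables. These statistics are compatible with many distributions, and the minimax approach selects the rule with the smallest worst-case error among them. This approach has been developed for means and covariances [1], for marginals of discrete variables [2]–[4], and for general feature mappings [5], [6].

With $n$ binary attributes, the minimax rule solves a linear program of exponential size. Eban, Mezuman, and Globerson [3] obtained an efficient approximation for tree-structured marginals and proposed relaxations for the general case. Razaviyayn, Farnia, and Tse [4] gave a rule whose error is within a factor of two of the minimax error and that can be found efficiently under a separability condition. These results leave open whether any approximation can be found efficiently for general pairwise marginals. It is NP-hard to test whether marginals are consistent [7] or to compute optimal probability bounds from moments [8]. However, a learner receives the marginals of an actual distribution, and it only has to output a good rule.

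A second question is whether more statistics can replace computation. Reducing data to sufficient statistics can make parameter estimation intractable [9], [10]. For Ising models, tractability is restored by statistics whose order depends on the width of the model [11]. To our knowledge, neither upper nor lower bounds of this type were known for minimax classification.

This paper answers both questions through the following contributions.

- We show that the minimax rule for pairwise marginals admits no nontrivial approximation unless NP = RP, for either 0-1-loss or log-loss.
- We show that the least order of marginals that allows efficient learning is exactly $2k$ when the minimax error for an even order $k$ is zero.
- We develop a polynomial-time learner that comes within $\varepsilon$ of the minimax error for tolerance $\lambda$, using marginals of order $O(\lambda^{-1/2})$ in any dimension.
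- We prove a matching lower bound and extend it to arbitrary feature mappings chosen before seeing the data.

*Notation:* instances are $x\in\mathcal X=\{0,1\}^n$ and labels are $y\in\mathcal Y=\{-1,1\}$. A monomial is a function $y^c\prod_{i\in S}x_i$ with $c\in\{0,1\}$, and its degree is $c+|S|$. For a polynomial $f$, $f_\emptyset$ is its constant coefficient and $\|f\|$ is the sum of the absolute values of all its coefficients. Hence $|f|\le\|f\|$ on $\mathcal X\times\mathcal Y$ and $\|fg\|\le\|f\|\|g\|$. We write $[a]=\min\{1,\max\{0,a\}\}$, $|v|$ for the Euclidean norm, and $\oplus$ for addition modulo two.

## II. Problem Formulation

This section first describes the minimax risk determined by marginals and then specifies the learners considered.

### A. Minimax risk for given marginals

A classification rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its risk under a distribution $\mathrm p$ is $R(\mathrm h,\mathrm p)=\mathbb E_{\mathrm p}\{1-\mathrm h(y|x)\}$. Let $\Phi_k$ be the vector of nonconstant monomials of degree at most $k$. Knowing $\mathbb E_{\mathrm p}\Phi_k$ is equivalent to knowing the marginals of order $k$ of $(x,y)$.

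**Definition 1.** The uncertainty set and the minimax risk of order $k$ and tolerance $\lambda\ge0$ are
$$\mathcal U_k(\mathrm p,\lambda)=\{\mathrm q:\|\mathbb E_{\mathrm q}\Phi_k-\mathbb E_{\mathrm p}\Phi_k\|_\infty\le\lambda\},\qquad H_k(\mathrm p,\lambda)=\min_{\mathrm h}\max_{\mathrm q\in\mathcal U_k(\mathrm p,\lambda)}R(\mathrm h,\mathrm q).$$

We call a polynomial $f$ a *certificate* if, for every $x\in\mathcal X$,
$$f(x,1)\ge0,\qquad f(x,-1)\ge0,\qquad f(x,1)+f(x,-1)\ge1. \tag{1}$$
Both our upper and lower bounds use the following dual description of the minimax risk. It is the binary case of the maximum 0-1-entropy duality of Mazuelas, Shen, and Pérez [6, Thm. 2, Cors. 2 and 4].

**Lemma 1.** For every $\mathrm p$, $k$, and $\lambda\ge0$,
$$H_k(\mathrm p,\lambda)=\min\{\mathbb E_{\mathrm p}f+\lambda\|f-f_\emptyset\| : f\text{ is a certificate of degree at most }k\}.$$

### B. Learning from expectations

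**Definition 2.** A *learner* is a randomized algorithm that runs in time polynomial in $n$ and its input length, and outputs a classification rule as a randomized circuit.

- A *learner of order $K$* receives the exact vector $\mathbb E_{\mathrm p}\Phi_K$, assumed rational.
- A *$(J,\tau)$-learner* receives $n$ and chooses circuits for $J=J(n)\ge1$ features $\phi_j:\mathcal X\times\mathcal Y\to[-1,1]$. It then receives every $\mathbb E_{\mathrm p}\phi_j$ with an error of at most $\tau=\tau(n)$.

A learner *attains risk $r$* on $\mathrm p$ if $R(\mathrm h,\mathrm p)\le r$ with probability at least $2/3$. For a $(J,\tau)$-learner, this must hold for every choice of the errors as a function of $\mathrm p$ and the features.

The $(J,\tau)$-learners are the efficient non-adaptive statistical query algorithms [12]. The parameters $k,K,\lambda,\varepsilon$ are constants unless stated otherwise, and the exponent of the running time may depend on them.

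Without the time constraint, risk $H_2(\mathrm p,\lambda)$ is attainable with $J=O(n^2)$ and $\tau=\lambda/2$. Indeed, the distributions that agree with the estimates of $\mathbb E_{\mathrm p}\Phi_2$ within $\lambda/2$ form a subset of $\mathcal U_2(\mathrm p,\lambda)$ that contains $\mathrm p$. The minimax rule for that subset has the stated risk.

## III. Efficient Learning with Performance Guarantees

This section shows that marginals of higher order allow a learner to match the minimax risk without verifying (1) over all instances.

### A. Zero minimax risk

The first result uses the polynomials that vanish on the data, a standard tool in classification [13].

**Theorem 1.** For every $k$, a learner of order $2k$ attains risk $0$ on every $\mathrm p$ with $H_k(\mathrm p,0)=0$.

*Proof:* Let $\Psi=(1,\Phi_k)$. The learner computes the kernel of $\mathbb E_{\mathrm p}\Psi\Psi^{\mathrm T}$. This kernel consists of the coefficient vectors of the polynomials of degree at most $k$ that vanish on the support of $\mathrm p$. The learner predicts $1$ if $\Psi(x,1)$ is orthogonal to the kernel, and $-1$ otherwise.

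The prediction is correct when $(x,1)$ is in the support. By Lemma 1, some certificate $f$ has $\mathbb E_{\mathrm p}f=0$ and hence vanishes on the support. If $(x,-1)$ is in the support, then (1) gives $f(x,1)\ge1$, so the prediction is again correct. ∎

### B. General minimax risk

**Theorem 2.** Let $k\ge1$, $\lambda\in(0,1]$, and $\varepsilon\in(0,1/2)$. There is a learner of order
$$K=O\big(k\,\varepsilon^{-2}\lambda^{-1/2}\big)$$
that attains risk $H_k(\mathrm p,\lambda)+\varepsilon$ on every $\mathrm p$. It only needs $\mathbb E_{\mathrm p}\Phi_K$ within an accuracy $\tau>0$ that does not depend on $n$.

*Proof:* See Appendix A. ∎

**Remark 1.** The learner selects a sparse polynomial by minimizing an upper bound on its risk that can be evaluated from the marginals. An optimal certificate takes values in an interval $[0,O(1/\lambda)]$, and the bound only has to resolve values at constant distance from the left endpoint. This requires degree $O(\lambda^{-1/2})$, as in the polynomial approximation of the OR function [14].

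## IV. Hardness of Learning from Expectations

This section shows that the order in Theorem 1 is optimal for even $k$ and that the dependence on $\lambda$ in Theorem 2 is optimal. It then describes the construction behind both results.

### A. Zero minimax risk

**Theorem 3.** Let $k\ge2$ be even and $\varepsilon\in(0,1/2)$. Unless NP = RP, no learner of order $2k-1$ attains risk $1/2-\varepsilon$ on every $\mathrm p$ with $H_k(\mathrm p,0)=0$.

*Proof:* See Appendix E. ∎

The case $k=2$ settles the approximability of the minimax rule.

**Corollary 1.** Let $a(n)$ be any function and $\varepsilon\in(0,1/2)$. Unless NP = RP, no polynomial-time algorithm maps the pairwise marginals of every $\mathrm p$, with probability at least $2/3$, to a rule satisfying
$$\max_{\mathrm q\in\mathcal U_2(\mathrm p,0)}R(\mathrm h,\mathrm q)\le a(n)H_2(\mathrm p,0)+\tfrac12-\varepsilon .$$
The same holds if the input and the uncertainty set are given by the marginals of all triples $(x_i,x_j,y)$. Both statements also hold for log-loss, with $\log2$ in place of $1/2$.

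*Proof:* Suppose $H_2(\mathrm p,0)=0$. Both uncertainty sets contain $\mathrm p$ and are contained in $\mathcal U_2(\mathrm p,0)$, so their minimax risk is zero for both losses. Both inputs are determined by the marginals of order three. Moreover, by Jensen's inequality, an expected log-loss of at most $\log2-\varepsilon$ implies $R(\mathrm h,\mathrm p)\le1-e^{\varepsilon}/2\le1/2-\varepsilon/2$. In every case, the algorithm would contradict Theorem 3. ∎

### B. General minimax risk and general features

**Theorem 4.** For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. Let $\lambda>0$, and let $K$ be an integer with $1\le K\le c_\varepsilon\lambda^{-1/2}$. Unless NP = RP, neither

1. a learner of order $K$, nor
2. a $(J,\tau)$-learner with $J/\tau^2\le n^{K/3}$

attains risk $1/2-\varepsilon$ for all sufficiently large $n$ and all $\mathrm p$ with $H_2(\mathrm p,\lambda)\le\varepsilon$.

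*Proof:* See Appendix E. ∎

**Remark 2.** Fix $\varepsilon\le1/6$ and consider the goal of attaining risk $H_2(\mathrm p,\lambda)+\varepsilon$ on every $\mathrm p$. If NP ≠ RP, Theorems 2 and 4 show that the least sufficient order is $\Theta(\lambda^{-1/2})$ as $\lambda\to0$. They also show that the least sufficient number of features, at an accuracy independent of $n$, is $n^{\Theta(\lambda^{-1/2})}$.

**Corollary 2.** Let $\lambda(n)\to0$ and $\varepsilon\in(0,1/2)$. Unless NP = RP, no learner of fixed order, and no $(J,\tau)$-learner with $J$ and $1/\tau$ polynomial in $n$, attains risk $1/2-\varepsilon$ on every $\mathrm p$ with $H_2(\mathrm p,\lambda(n))\le\varepsilon$.

*Proof:* Choose $K$ large enough for the learner to be covered by Theorem 4, and let $\lambda=(c_\varepsilon/K)^2$. For large $n$ we have $H_2(\mathrm p,\lambda(n))\le H_2(\mathrm p,\lambda)$, so Theorem 4 applies. ∎

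### C. Construction of the hard distributions

We reduce from the following *selection problem*. The input consists of Boolean formulas $F_+$ and $F_-$, exactly one of which is satisfiable. The task is to find the sign $b$ for which $F_b$ is satisfiable.

A randomized polynomial-time algorithm that solves this problem with probability at least $0.6$ implies NP = RP. To see this, take a formula with a unique satisfying assignment. Setting one variable to $1$ and to $0$ gives an instance of the selection problem. Repetition and majority votes therefore recover the whole assignment, which can be checked. By the Valiant–Vazirani theorem [15], finding such unique assignments in randomized polynomial time implies NP = RP.

In the hard distribution, most instances carry no information about the formulas, and their labels depend on $b$. A small fraction of the instances contains an encoded proof of the value of $b$. The marginals force such proofs to be present, yet they can be computed without knowing $b$.

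The first lemma gives two distributions in constant dimension that have opposite labels on most of their mass.

**Lemma 2.** Let $B\ge2$ be an integer and $m=2B+4$. There are sets $\mathcal S_\pm\subset\{0,1\}^m$ with nonempty intersection $\mathcal S_0$, a function $t:\mathcal S_0\to\{-1,1\}$, rational distributions $\nu_\pm$ on $\mathcal S_\pm\times\mathcal Y$, and quadratic polynomials $f_\pm(v,y)$ with the following properties for $b=\pm1$.

- (a) $\nu_+$ and $\nu_-$ give the same expectation to $y^c\varphi(v)$ for every polynomial $\varphi$ of degree at most two and $c\in\{0,1\}$. For $c=0$, this also holds for degree three.
- (b) $\nu_b$ has a mixture component of weight $B/(B+3)$, called the *core*, in which $v$ is uniform on $\mathcal S_0$ and $y=b\,t(v)$.
- (c) $f_b$ vanishes on the support of $\nu_b$. It satisfies the inequalities (1) at every $v\in\mathcal S_b$ and every $v\in\mathbb Z^m\setminus\{0,1\}^m$.

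*Proof:* See Appendix B. ∎

The second lemma adds rare distant points. These equalize the higher moments and contribute little to the expectation of a quadratic polynomial.

**Lemma 3.** Let $K\ge1$ and let $L\ge2$ be even. There are rational distributions $\tilde\nu_\pm$ on $\{v\in\mathbb Z^m:\|v\|_\infty\le2KL\}\times\mathcal Y$ with the following properties.

- (a) They give the same expectation to $y^c\varphi(v)$ whenever $\deg\varphi\le K$.
- (b) $\tilde\nu_b\ge\nu_b/(1+5/L)$, and $v\bmod2\in\mathcal S_b$ on the support of $\tilde\nu_b$.
- (c) $\mathbb E_{\tilde\nu_b}f_b\le C/L$, where $C$ depends only on $B$.

*Proof:* See Appendix C. ∎

The third lemma encodes $v$ together with a proof. A quadratic polynomial checks the proof, while marginals of order $K$ reveal only moments of $v$.

**Lemma 4.** Fix integers $B\ge2$ and $K,A\ge1$. Let $(F_+,F_-)$ be an instance of the selection problem with answer $b$. Call $v\in\mathbb Z^m$ *admissible* if $\|v\|_\infty\le2A$ and $v\bmod2\in\mathcal S_b$. For some $n$ polynomial in the size of the instance, there are

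- a random vector $\mathrm{Enc}(v)\in\{0,1\}^n$ for each admissible $v$,
- an affine map $\mathrm{Dec}:\{0,1\}^n\to\mathbb Z^m$ whose components have norm $O(K+A)$, and
- a nonnegative quadratic polynomial $\Pi(x)$ with $\|\Pi\|=O(K^2)$,

with the following properties.

- (a) Every value $x$ of $\mathrm{Enc}(v)$ has $\mathrm{Dec}(x)=v$ and $\Pi(x)=0$.
- (b) If $\mathrm{Dec}(x)\in\{0,1\}^m\setminus\mathcal S_b$, then $\Pi(x)\ge\eta$, where $\eta>0$ depends only on $B$.
- (c) For every monomial $\varphi(x)$ of degree at most $K$, there is a polynomial $P_\varphi$ of degree at most $\deg\varphi$ such that $\mathbb E\,\varphi(\mathrm{Enc}(v))=P_\varphi(v)$ for all admissible $v$.
- (d) Given only $(F_+,F_-)$, one can compute $n$ and every $P_\varphi$, and sample $\mathrm{Enc}(v)$ for $v\in\mathcal S_0$, in polynomial time.

*Proof:* See Appendix D. ∎

### D. Relationship with existing results

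The lower bounds of Daniely and Feldman [16] and Dagan and Feldman [17] for non-adaptive statistical queries are information-theoretic: the expectations do not determine a good rule. In our instances, the pairwise marginals do determine a good rule, and the obstacle is computational. Matching moments by means of rare distant points also appears in [17]. Lemma 3 additionally keeps the contribution of such points to second moments small, so that the certificate retains a small expectation.

The results in [9], [10] concern the recovery of the parameters of an exponential family. Theorems 3 and 4 apply to rules of any form and exclude every constant advantage over guessing.

Lemma 4 combines the PCP theorem [18] with a variant of the masked multiplication of Ishai, Sahai, and Wagner [19]. Broadbent and Grilo [20] used encodings whose local views can be simulated to prove hardness of the consistency problem for quantum marginals. The bound $\|\Pi\|=O(K^2)$, with $\eta$ independent of $K$, is what yields the exact exponent here. The extension to arbitrary features uses Sherstov's pattern matrix construction [21].

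## V. Discussion

Table I summarizes the results. All lower bounds assume NP ≠ RP.

**Table I. Information needed to attain the pairwise minimax risk within a small constant**

| Setting | Unlimited computation | Polynomial time | Results |
|---|---|---|---|
| $H_2(\mathrm p,0)=0$ | order 2 | order exactly 4 | Theorems 1, 3 |
| Tolerance $\lambda$, marginals | order 2 | order $\Theta(\lambda^{-1/2})$ | Theorems 2, 4 |
| Tolerance $\lambda$, any features, constant $\tau$ | $O(n^2)$ features | $n^{\Theta(\lambda^{-1/2})}$ features | Theorems 2, 4 |
| Tolerance $\lambda(n)\to0$ | order 2 | no fixed order | Corollary 2 |

The difficulty comes from summarizing the data in advance. Any certificate can be written as $g(x)-y\,l(x)$ with $g\ge\max\{|l|,1/2\}$. The rule $\mathrm h(y|x)=[1/2+y\,l(x)]$ has risk at most $\mathbb E_{\mathrm p}\{\max\{|l|,1/2\}-y\,l\}$, which is the convex minimax hinge risk of [5]. Minimizing it over $\|l\|\le1/\lambda$ from samples therefore attains $H_2(\mathrm p,\lambda)+\varepsilon$ in time polynomial in $n$, $1/\lambda$, and $1/\varepsilon$.

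Our lower bounds are worst-case statements. We have not determined the exact threshold in Theorem 3 for odd $k$, or the optimal dependence on $\varepsilon$ in Theorem 2.

## VI. Conclusion

The minimax rule for general pairwise marginals cannot be approximated efficiently unless NP = RP, so guarantees such as those in [3], [4] require structural conditions. Without such conditions, efficient learning needs additional statistics. For tolerance $\lambda$, the necessary and sufficient order of marginals is $\Theta(\lambda^{-1/2})$. Other feature mappings can improve the exponent in the number of statistics by at most a constant factor.

## Appendix A: Proof of Theorem 2

We use two classical facts [22]. By Jackson's theorem, a $\Gamma$-Lipschitz function on $[-1,1]$ is within $\delta$ of a polynomial of degree $O(\Gamma/\delta)$. By Chebyshev's bound, a polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|)^d$ for $|z|\ge1$.

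Let $M=\lceil2/\lambda\rceil$ and fix a rational $\delta\in[\varepsilon/16,\varepsilon/8]$. The auxiliary polynomials below depend only on $M$ and $\delta$, and can be taken with rational coefficients.

*Two auxiliary polynomials.* The function $z\mapsto[(M+1)z^2-1]$ is even and $O(\sqrt M)$-Lipschitz on $[-1,1]$. Approximate it by an even polynomial and substitute $z^2=(a+1)/(M+1)$. This gives a polynomial $\pi$ of degree $O(\sqrt M/\delta)$ with
$$|\pi(a)-[a]|\le\delta\quad\text{for }-1\le a\le M. \tag{2}$$

Let $Q_0$ be a polynomial of degree $d_0=O(1/\delta)$ that is within $\delta$ of $[w]$ on $[-4,4]$. Let $d_1$ be the least even integer with $d_1\ge d_0+\log_2(3/\delta)$, and set
$$Q(w)=Q_0(w)+\delta+\delta(w/2)^{d_1}.$$
For $|w|\ge4$ we have $|Q_0(w)|\le2(|w|/2)^{d_0}$, while the last term is at least $3(|w|/2)^{d_0}$. Therefore
$$Q(w)\ge[w]\ \text{ for all }w\in\mathbb R,\qquad Q(w)\le[w]+3\delta\ \text{ for }|w|\le2. \tag{3}$$

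*A bound on the risk.* For any polynomial $f$ of degree at most $k$, define
$$w_f(x,y)=\tfrac12\big(1+\pi(f(x,y))-\pi(f(x,-y))\big),\qquad \mathrm h_f(y|x)=1-[w_f(x,y)].$$
This is a classification rule because $w_f(x,1)+w_f(x,-1)=1$. By (3),
$$R(\mathrm h_f,\mathrm p)\le\mathbb E_{\mathrm p}Q(w_f). \tag{4}$$
The polynomial $Q(w_f)$ has degree at most $K=k\deg\pi\deg Q=O(k\sqrt M/\delta^2)$. If $\|f\|\le M$, submultiplicativity gives $\|Q(w_f)\|\le\Gamma$ for a constant $\Gamma$ that depends only on $M$ and $\delta$.

*The learner.* Choose $T$ with $4\Gamma\exp(-T\delta^2/(2M^2))\le\delta$. Let $\mathcal F$ consist of the polynomials $\frac MT\sum_{i=1}^T\omega_i$, where each $\omega_i$ is zero or a signed monomial of degree at most $k$. This class has $n^{O(kT)}$ elements.

From expectations of accuracy $\tau=\delta/\Gamma$, the learner evaluates the right side of (4) within $\delta$ for every $f\in\mathcal F$. It outputs $\mathrm h_f$ for a minimizer.

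*Analysis.* Let $f^*$ be optimal in Lemma 1. Since $H_k(\mathrm p,\lambda)\le1/2$ and $f^*\ge0$, we have
$$\|f^*-f^*_\emptyset\|\le\frac1{2\lambda},\qquad|f^*_\emptyset|\le\frac12+\frac1{2\lambda}.$$
Thus $\|f^*\|\le M$. Following Maurey's sampling argument [23], draw the $\omega_i$ independently with mean $f^*/M$, and let $f\in\mathcal F$ be the resulting polynomial.

Fix $(x,y)$, and write $a=f^*(x,y)$ and $a'=f^*(x,-y)$. By Hoeffding's inequality, except with probability $\delta/\Gamma$, the two corresponding values of $f$ are within $\delta$ of $a$ and $a'$. They then lie in $[-1,M]$. Since (1) implies $[a]+[a']\ge1$, inequality (2) gives
$$|w_f(x,y)|\le2,\qquad w_f(x,y)\le\tfrac12(1+[a]-[a'])+2\delta\le a+2\delta.$$
Hence $Q(w_f(x,y))\le a+5\delta$ by (3). The exceptional event adds at most $\delta$ to the expectation.

Averaging over $\mathrm p$ shows that some $f\in\mathcal F$ has $\mathbb E_{\mathrm p}Q(w_f)\le\mathbb E_{\mathrm p}f^*+6\delta$. By (4), the output has risk at most $H_k(\mathrm p,\lambda)+8\delta$. ∎

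## Appendix B: Proof of Lemma 2

We use the symmetrization identity of Minsky and Papert [24]. If a block of $N$ bits is uniform subject to having sum $\gamma$, the product of any $j$ distinct bits of the block has expectation
$$\frac{\gamma(\gamma-1)\cdots(\gamma-j+1)}{N(N-1)\cdots(N-j+1)}. \tag{5}$$

Define
$$u(v)=\sum_{j=1}^4v_j-2,\qquad t(v)=\sum_{j=5}^mv_j-B.$$
To sample from $\nu_b$, draw $y$ uniformly. Independently, draw $(\xi,\zeta)$ equal to
$$(0,b),\qquad(1,-bB),\qquad(2,bB)$$
with probabilities proportional to $B$, $2$, and $1$. Then draw $v\in\{0,1\}^m$ uniformly subject to $u(v)=y\xi$ and $t(v)=y\zeta$.

Let $\mathcal S_b$ be the support of $v$. Then $\mathcal S_0=\{v\in\{0,1\}^m:u(v)=0,\ t(v)=\pm1\}$. Its two parts have equal size, so the outcome $(0,b)$ gives (b).

For (a), identity (5) reduces the claim to the expectations
$$\mathbb E\{y^{c+i+j}\}\,\mathbb E\{\xi^i\zeta^j\},\qquad i+j\le\deg\varphi.$$
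These can depend on $b$ only if $j$ is odd and $c+i+j$ is even. Under the stated degree conditions, this leaves only $\mathbb E\zeta$ and $\mathbb E\xi\zeta$. They are proportional to $B-2B+B$ and $-2B+2B$, so both are zero.

For (c), let
$$l_b=bt+2Bu,\qquad g_b=t^2+\frac{3B+1}{6}\,but+\frac{7B-3B^2}{6}\,u^2.$$
On the three outcomes above, both $y\,l_b$ and $g_b$ take the values $1$, $B$, and $5B$. Thus $g_b=|l_b|\ge1$ on $\mathcal S_b$. Set
$$f_b=\frac{g_b-y\,l_b}{2}+\Lambda\sum_{j=1}^mv_j(v_j-1).$$
This polynomial vanishes on the support of $\nu_b$ and satisfies (1) on $\mathcal S_b$.

For $v\in\mathbb Z^m\setminus\{0,1\}^m$, the last sum is at least $\max\{2,(|v|^2-m)/2\}$. The first term of $f_b$ is bounded in absolute value by a constant times $1+|v|^2$. Hence $f_b\ge1$ at all such $v$ if $\Lambda$ is large enough in terms of $B$. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal I$ be the set of the $2K$ odd integers $i$ with $|i|\le2K-1$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. For $0\le z\le1/2$,
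$$\prod_{j\in\mathcal I}|z-j|\le((2K-1)!!)^2,\qquad\prod_{j\in\mathcal I\setminus\{i\}}|i-j|\ge2^{2K-1}K!(K-1)!=\frac{((2K)!!)^2}{2K}.$$
Since $((2K-1)!!/(2K)!!)^2\le1/(2K+1)$, it follows that $|\ell_i(z)|\le1/|z-i|\le2/|i|$.

Define $a_i=\ell_i(1/L)/(Li)^3$. Interpolating $z^{j-3}$ at $z=1/L$, and using the preceding bound, gives
$$\sum_{i\in\mathcal I}a_i(Li)^j=1\quad(3\le j\le K),\qquad\sum_{i\in\mathcal I}|a_i|(Li)^2\le\frac2L\sum_{i\in\mathcal I}\frac1{i^2}\le\frac5L. \tag{6}$$

Fix $v^0\in\mathcal S_0$. Let $D_i$ denote the map $(v,y)\mapsto(v^0+Li(v-v^0),y)$ and also its action on measures. With $Z=1+\sum_i|a_i|\le1+5/L$, define
$$\tilde\nu_b=\frac1Z\Big(\nu_b+\sum_{i:a_i<0}|a_i|D_i\nu_b+\sum_{i:a_i>0}a_iD_i\nu_{-b}\Big).$$
Every added point has $\|v\|_\infty\le2KL$ and is congruent to $v^0$ modulo two. This proves (b).

For (a), write $\Delta=\nu_+-\nu_-$, so that
$$Z(\tilde\nu_+-\tilde\nu_-)=\Delta-\sum_ia_iD_i\Delta.$$
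Let $\psi$ be $y^c$ times a homogeneous polynomial of degree $j\le K$ in $v-v^0$. Its integral against this measure is
$$\Big(1-\sum_ia_i(Li)^j\Big)\int\psi\,d\Delta.$$
The second factor vanishes for $j\le2$ by Lemma 2(a). The first vanishes for $j\ge3$ by (6).

Finally, $f_b$ vanishes on the support of $\nu_b$, and is at most $C'(Li)^2$ on the support of $D_i\nu_\pm$, where $C'$ depends only on $B$. Hence (c) follows from (6). ∎

## Appendix D: Proof of Lemma 4

*A system of equations.* The PCP theorem [18] provides a constant $\eta_0>0$ and a polynomial-time map from formulas to 3-CNF formulas. It preserves satisfiability, and every assignment falsifies at least a fraction $\eta_0$ of the clauses in the image of an unsatisfiable formula. Let $G_\pm$ be the images of $F_\pm$, written on disjoint variables. By repeating clauses, we may assume that they have the same number of clauses.

For each clause index $q$, consider the following test on $v\in\{0,1\}^m$ and the variables of $G_\pm$:

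> $v\in\mathcal S_0$, or for some $\beta\in\{+,-\}$, $v\in\mathcal S_\beta$ and clause $q$ of $G_\beta$ holds.

Each test involves at most $m+6$ bits. It is therefore computed by a NAND circuit whose size is bounded in terms of $B$. Introduce a variable for each gate. The gates become equations of the form
$$s_is_j\oplus s_l=1. \tag{7}$$
We force the output $s_o$ of each test to equal one by the equation $s_os_j\oplus s_o=1$, with a fresh variable $s_j$.

This gives a system of equations (7) in Boolean variables $s_1,\dots,s_N$, of which the first $m$ are $v$. It has three properties.

- Every $v\in\mathcal S_b$ extends to a solution.
- For $v\in\mathcal S_0$, an extension can be computed without knowing $b$, by setting the variables of $G_\pm$ to zero.
- For $v\notin\mathcal S_b$, every extension fails at least a fraction $\eta_0$ of the tests. It thus violates at least a fraction $\eta=\eta(B)>0$ of the equations.

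*The encoding.* Let $D=2K+1$. Given an admissible $v$, fix a solution $s$ extending $v\bmod2$, using the computable one when $v\bmod2\in\mathcal S_0$. The vector $\mathrm{Enc}(v)$ has three kinds of bits, and all random choices are independent.

1. *Shares.* For each $i\le N$, it contains bits $s_{i,1},\dots,s_{i,D}$, uniform subject to having parity $s_i$. Let $\sigma_i$ be their integer sum.

2. *Masks and wires.* For each equation $e$ of the form (7), it contains uniform bits $r_{ac}$ for $1\le a,c\le D$. It also contains all wires of a circuit computing
$$r'_{ac}=r_{ac}\oplus s_{i,a}s_{j,c},\qquad\rho_a=\bigoplus_cr'_{ac},\qquad\kappa_c=\bigoplus_ar_{ac}.$$
The circuit uses two half adders for each $r'_{ac}$, and a chain of $D-1$ half adders for each $\rho_a$ and each $\kappa_c$. A half adder maps bits $(\alpha,\alpha')$ to $(o,o')=(\alpha\oplus\alpha',\alpha\alpha')$. This relation is equivalent to the integer equation
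$$\alpha+\alpha'-o-2o'=0. \tag{8}$$

3. *Counters.* For each equation $e$, it contains a block of $2D$ bits, uniform subject to its sum $\gamma_e$ satisfying
$$\sum_a\rho_a+\sum_c\kappa_c+\sigma_l-1-2\gamma_e=0. \tag{9}$$
For each $j\le m$, it contains a block of $D+2A$ bits, uniform subject to its sum $\gamma_j$ satisfying
$$\sigma_j-2\gamma_j+2A=v_j. \tag{10}$$

The counters exist. Indeed, $\sum_a\rho_a+\sum_c\kappa_c$ has parity $s_is_j$, so (7) makes $\gamma_e$ an integer in $[0,2D]$. Likewise, $\sigma_j\equiv v_j\pmod2$ and $|v_j|\le2A$ make $\gamma_j$ an integer in $[0,D+2A]$.

*Properties (a) and (b).* For arbitrary $x$, define $\mathrm{Dec}(x)_j$ by the left side of (10). Its norm is $O(D+A)$.

Let $\Pi_e$ be the sum of the squares of the left sides of (8) and (9) that belong to $e$. Let $\Pi$ be the average of the $\Pi_e$. For each $e$, there are at most $4D^2$ expressions (8), each of norm $O(1)$, and one expression (9), of norm $O(D)$. Thus $\|\Pi\|=O(D^2)$. Property (a) holds by construction.

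For arbitrary $x$, each $\Pi_e(x)$ is a nonnegative integer. If it is zero, the parities of the shares in $x$ satisfy equation $e$. If $\mathrm{Dec}(x)$ is Boolean, the first $m$ parities equal $\mathrm{Dec}(x)$. Property (b) now follows from the third property of the system.

*Properties (c) and (d).* We first show that any $K$ bits outside the counters have a joint law that does not depend on $s$.

Each such bit is associated with at most two indices in $\{1,\dots,D\}$: a share index, a pair $(a,c)$, a row $a$, or a column $c$. Let $I$ be the set of all these indices, so that $|I|\le2K<D$. The $K$ bits are fixed functions of the following variables:

- the shares $s_{i,a}$ with $a\in I$;
- in each equation, the masks $r_{ac}$ with $c\in I$;
- in each equation, the bits $r'_{ac}$ with $a\in I$ and $c\notin I$.

Here we use that $r'_{ac}$ with $a,c\in I$ is determined by the first two groups.

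The listed shares are independent and uniform because $|I|<D$. Conditionally on all shares, the other listed variables are shifts of distinct masks, so they too are independent and uniform. The joint law therefore does not depend on $s$. Each of the $K$ bits depends on $O(D)$ listed variables, so this law can be computed exactly by enumerating $2^{O(KD)}$ cases.

Now take a monomial $\varphi$ of degree at most $K$, and average over the counters using (5). By (9) and (10), each counter sum is a fixed affine function of $v$ and of the bits outside the counters. The result is therefore an explicit polynomial of total degree at most $\deg\varphi$ in $v$ and those bits. It has polynomially many terms, and each term involves at most $K$ bits. Taking expectations term by term gives $P_\varphi$ in polynomial time.

Finally, for $v\in\mathcal S_0$ the solution $s$ is known, so $\mathrm{Enc}(v)$ can be sampled. ∎

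## Appendix E: Proof of Theorems 3 and 4

In each case, we use the learner to solve the selection problem. Fix an integer $B\ge6/\varepsilon$. Constants $C_1,C_2,\dots$ depend only on $B$. We can make $n$ as large as needed by appending bits equal to zero. Uniform sampling from finite sets is implemented with negligible error.

### A. The common reduction

Let $\mu_b$ be either $\nu_b$ with $A=1$, or $\tilde\nu_b$ with $L\ge10/\varepsilon$ and $A=KL$. Let $\mathrm p$ be the law of $(\mathrm{Enc}(v),y)$ for $(v,y)\sim\mu_b$.

*The minimax risk.* Let $C_1$ bound $|f_\pm|$ on $\{0,1\}^m\times\mathcal Y$, and define the quadratic polynomial
$$f(x,y)=f_b(\mathrm{Dec}(x),y)+\frac{C_1+1}{\eta}\,\Pi(x).$$
If $\mathrm{Dec}(x)$ is in $\mathcal S_b$ or is not Boolean, then (1) holds by Lemma 2(c). Otherwise $f\ge1$ by Lemma 4(b). Thus $f$ is a certificate, and Lemmas 1 and 4 give
$$H_2(\mathrm p,\lambda)\le\mathbb E_{\mathrm p}f+\lambda\|f\|\le\mathbb E_{\mu_b}f_b+C_2\lambda(K+A)^2. \tag{11}$$

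*The marginals.* For every monomial $\varphi$ of degree at most $K$, Lemma 4(c) gives
$$\mathbb E_{\mathrm p}\{y^c\varphi(x)\}=\mathbb E_{\mu_b}\{y^cP_\varphi(v)\}. \tag{12}$$
Whenever the relevant moments of $\mu_+$ and $\mu_-$ agree, we can compute (12) exactly using $\mu_+$, without knowing $b$.

*Recovering $b$.* By Lemmas 2(b) and 3(b), the core has weight at least $1-\varepsilon$ in $\mu_b$. A rule with risk at most $1/2-\varepsilon$ therefore has error at most
$$\frac{1/2-\varepsilon}{1-\varepsilon}\le\frac12-\frac\varepsilon2$$
on the core.

Draw $v$ uniformly from $\mathcal S_0$, apply the rule to $\mathrm{Enc}(v)$, and multiply its prediction by $t(v)$. This experiment does not require knowing $b$, and its outcome equals $b$ with probability at least $1/2+\varepsilon/2$. A majority vote over $O(\varepsilon^{-2})$ repetitions finds $b$ with probability at least $0.99$.

### B. Proof of Theorem 3

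For $k=2$, take $K=3$ and $\mu_b=\nu_b$. Then (11) gives $H_2(\mathrm p,0)=0$. By Lemma 2(a) and (12), we can compute $\mathbb E_{\mathrm p}\Phi_3$. A learner of order three would thus solve the selection problem with probability at least $0.66$.

For $k=2j$, transform $\mathrm p$ as follows. Replace each bit of $x$ by $j$ uniformly random bits having that parity. Append $j-1$ uniform bits, with parity $e$, and replace the label by $(-1)^ey$. Each original variable, including the label, is now a polynomial of degree $j$ in its own group of $j$ new variables. After this substitution, $f$ is a certificate of degree at most $k$ with zero expectation.

The parity characters on at most $2k-1=4j-1$ new variables span the polynomials of that degree. Such a character has mean zero if it contains a nonempty proper part of a group. Otherwise, it is a character of at most three original variables. All marginals of order $2k-1$ are therefore computable. We recover $b$ as before, multiplying each prediction also by $(-1)^e$. ∎

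### C. Proof of Theorem 4, part 1

Take $\mu_b=\tilde\nu_b$. By Lemma 3(c), the right side of (11) is at most
$$C_3/L+C_4\lambda K^2L^2.$$
Choose an even $L\ge10/\varepsilon$, depending only on $\varepsilon$, so that the first term is at most $\varepsilon/2$. Then choose $c_\varepsilon$ so that the second term is at most $\varepsilon/8$ whenever $K\le c_\varepsilon\lambda^{-1/2}$. In particular, $H_2(\mathrm p,\lambda)\le\varepsilon$.

By Lemma 3(a) and (12), we can compute $\mathbb E_{\mathrm p}\Phi_K$. A learner of order $K$ would thus solve the selection problem with probability at least $0.66$. ∎

### D. Proof of Theorem 4, part 2

Keep $\mathrm p$ from part 1. The reduction draws independent uniform positions $j_i\in\{1,\dots,n\}$ and bits $z_i$ for $i\le n$. It maps $x$ to an array $x'$ of $n'=n^2$ bits, with $x'_{i,j_i}=x_i\oplus z_i$ and all other entries independent and uniform. Let $\mathrm p'$ be the resulting law of $(x',y)$ for fixed $(j,z)$.

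Substituting $x_i=x'_{i,j_i}\oplus z_i$ in the certificate $f$ preserves its expectation and multiplies its norm by at most four. Hence $H_2(\mathrm p',\lambda)\le\varepsilon/2+4\varepsilon/8=\varepsilon$.

It remains to supply the expectations requested by the learner, whose features are independent of $(j,z)$. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $j(S)=\{(i,j_i):i\in S\}$. Write the Fourier expansion of a feature as
$$\phi(x',y)=\sum_{c,S'}\hat\phi(c,S')\,y^c\chi_{S'}(x'),\qquad\sum_{c,S'}\hat\phi(c,S')^2\le1.$$
Then
$$\mathbb E_{\mathrm p'}\phi=\sum_{c,S}\hat\phi(c,j(S))\,\chi_S(z)\,\mathbb E_{\mathrm p}\{y^c\chi_S(x)\}. \tag{13}$$

There are polynomially many terms with $c+|S|\le K$. Their expectations under $\mathrm p$ are known, and their Fourier coefficients can be estimated by evaluating $\phi$ at uniform random inputs. Since $J$ and $1/\tau$ are polynomial, we can estimate the sum of these terms within $\tau/2$ for all features in polynomial time, with probability at least $0.99$. We give these estimates to the learner.

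Let $E$ be the sum of the remaining terms of (13), all of which have $|S|\ge K$. By orthogonality of the functions $\chi_S(z)$,
$$\mathbb E_{j,z}E^2\le2\,\mathbb E_j\sum_{c}\sum_{|S|\ge K}\hat\phi(c,j(S))^2\le2n^{-K}.$$
The last inequality holds because a given $S'$ can equal $j(S)$ for at most one set $S$, and does so with probability at most $n^{-|S|}$. By Markov's inequality and a union bound, the probability that $|E|>\tau/2$ for some feature is at most
$$\frac{8J}{\tau^2n^K}\le\frac{8(n')^{K/3}}{n^K}=8n^{-K/3},$$
which is below $0.01$ for large $n$.

With probability at least $0.98$, all the supplied values are therefore within $\tau$ of the true expectations. Replacing any inaccurate value by the true one defines a valid oracle, against which the learner succeeds with probability at least $2/3$. So, with our values, it outputs a rule of risk at most $1/2-\varepsilon$ with probability at least $2/3-0.02$.

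The reduction knows $(j,z)$, so it can map core instances to the new coordinates and recover $b$ as before. Its overall success probability exceeds $0.6$, which implies NP = RP. ∎

## References

[1] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. Jordan, "A robust minimax approach to classification," *J. Mach. Learn. Res.*, vol. 3, 2002.

[2] A. Globerson and N. Tishby, "The minimum information principle for discriminative learning," in *Proc. UAI*, 2004.

[3] E. Eban, E. Mezuman, and A. Globerson, "Discrete Chebyshev classifiers," in *Proc. ICML*, 2014.

[4] M. Razaviyayn, F. Farnia, and D. Tse, "Discrete Rényi classifiers," in *Proc. NeurIPS*, 2015.

[5] F. Farnia and D. Tse, "A minimax approach to supervised learning," in *Proc. NeurIPS*, 2016.

[6] S. Mazuelas, Y. Shen, and A. Pérez, "Generalized maximum entropy for supervised classification," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

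[7] I. Pitowsky, "Correlation polytopes: Their geometry and complexity," *Math. Program.*, vol. 50, 1991.

[8] D. Bertsimas and I. Popescu, "Optimal inequalities in probability theory: A convex optimization approach," *SIAM J. Optim.*, vol. 15, 2005.

[9] A. Montanari, "Computational implications of reducing data to sufficient statistics," *Electron. J. Statist.*, vol. 9, 2015.

[10] G. Bresler, D. Gamarnik, and D. Shah, "Hardness of parameter estimation in graphical models," in *Proc. NeurIPS*, 2014.

[11] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra, "Computationally sufficient statistics for Ising models," arXiv:2602.12449, 2026.

[12] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[13] R. Livni, D. Lehavi, S. Schein, H. Nachlieli, S. Shalev-Shwartz, and A. Globerson, "Vanishing component analysis," in *Proc. ICML*, 2013.

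[14] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[15] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[16] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," in *Proc. NeurIPS*, 2019.

[17] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. STOC*, 2020.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[19] Y. Ishai, A. Sahai, and D. Wagner, "Private circuits: Securing hardware against probing attacks," in *Proc. CRYPTO*, 2003.

[20] A. Broadbent and A. B. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," in *Proc. FOCS*, 2020.

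[21] A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[22] R. DeVore and G. Lorentz, *Constructive Approximation*. Springer, 1993.

[23] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[24] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.
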